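# A Short Proof of Outlier Recovery in Crowdsourced Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Least Trimmed Squares (iLTS) ranks items from paired comparisons by repeatedly fitting scores and discarding the comparisons with the largest residuals. Xu, Yan, Huang, Xiong, Huang and Yao proved that, under a condition of restricted isometry type, its output contains no outlier. We give a short, self-contained proof of this theorem, including noise, rank-deficient designs and an overestimated number of outliers. The proof shows by the triangle inequality that the norm of the retained outliers contracts at every step. It needs neither the convergence theorem nor the quadratic matrix inequalities of the original argument, and it works under a weaker hypothesis. A separate refinement determines the best constant in the noiseless case.

## 1 INTRODUCTION

Crowdsourced assessment of Quality of Experience often asks raters to compare items in pairs, and converts their answers to scores by least squares. A few unreliable answers can distort these scores. Least Trimmed Squares [6] addresses this by fitting only the best-explained samples, and is commonly computed by alternating between fitting and trimming [7]. For ranking, Xu et al. [10] studied this iteration under the name iLTS, together with iterative Hard Thresholding (iHT). Their main guarantee, the sparsistency of iLTS [10, Theorem 3], says that every outlier is removed. Its proof first establishes that the output is a coordinatewise minimum, and then excludes contaminated minima through a chain of matrix estimates.

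Related iterations have been analyzed in regression and compressed sensing. The closest work is that of Bhatia, Jain and Kar [2], whose algorithm Torrent-FC uses the same update. They track the norm of the retained outliers and bound it by solving a quadratic inequality. Their hypotheses concern extreme eigenvalues of subsampled Gram matrices, and their conclusions concern parameter error. Shen and Sanghavi [8] analyze the iteration directly in parameter space, and the update of iHT is studied in [1]. For Hard Thresholding Pursuit, Foucart [3] compares the true and the selected supports only on their symmetric difference; see also [4, Section 6.3]. He also uses the smallest nonzero entry of the signal to bound the number of iterations.

We take the quantity to be tracked from [2] and these two devices from [3], and prove everything that we use. This paper offers the following.

1. A short proof of the sparsistency of iLTS at full strength. It relaxes the condition $\varphi<\sqrt2-1-\epsilon$ of [10] to $\sqrt2\,\varphi+\epsilon<1$, and gives a geometric rate.

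2. A derivation of the sparsistency of iHT [10, Theorem 1] from the same lemma.

3. A refinement showing that $\varphi<1$ suffices for iLTS without noise, and an example showing that no larger constant does.

## 2 METHODOLOGY

We first recall the model and the two procedures, and then state the recovery results. The theorems are proved in Appendix A.

### 2.1 Robust Ranking

Suppose that $N$ comparisons of $n$ items satisfy

$$
\mathbf Y=\mathbf X\mathbf s^*+\mathbf E^*+\mathbf N^*. \tag{1}
$$

Here $\mathbf s^*\in\mathbb R^n$ is the true score, $\mathbf E^*$ is the outlier vector, and $\mathbf N^*$ is arbitrary noise. In ranking, a comparison of items $i$ and $j$ contributes the row $\mathrm e_i-\mathrm e_j$ to $\mathbf X$. Our arguments apply to any $\mathbf X\in\mathbb R^{N\times n}$. Put

$$
S=\operatorname{supp}(\mathbf E^*),\qquad K^*=|S|,\qquad E^*_{\min}=\min_{i\in S}|E^*_i|,
$$

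and fix an integer $K$ with $K^*\le K\le N$. Statements involving $E^*_{\min}$ assume $S\neq\emptyset$. If $S$ is empty, their support conclusions are trivial.

A subscript $J\subseteq\{1,\dots,N\}$ selects entries of a vector or rows of a matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and is zero on an empty selection. The dagger denotes the Moore–Penrose pseudoinverse. Recall that

$$
\boldsymbol\Pi_J:=\mathbf X_J(\mathbf X_J^T\mathbf X_J)^\dagger\mathbf X_J^T
$$

is the orthogonal projection onto the range of $\mathbf X_J$. We write $\mathbf H$ for this projection when $J=\{1,\dots,N\}$.

### 2.2 iLTS and iHT with Known $K$

We describe iLTS through its retained sets $J_k$. The vector $\Lambda^k$ of [10] is the indicator of $J_k$, and $\Lambda^*$ is the indicator of $S^c$.

> **Algorithm 1 (iLTS).** Start with $J_0=\{1,\dots,N\}$. For $k=0,1,\dots$:
>
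> 1. Fit $\mathbf s^k=(\mathbf X_{J_k}^T\mathbf X_{J_k})^\dagger\mathbf X_{J_k}^T\mathbf Y_{J_k}$.
> 2. Let $J_{k+1}$ index $N-K$ entries of $\mathbf Y-\mathbf X\mathbf s^k$ of smallest magnitude.
> 3. If $J_{k+1}=J_l$ for some $l\le k$, return $\hat J=J_k$ and $\hat{\mathbf s}=\mathbf s^k$.

The algorithm stops because there are finitely many index sets. In [10], ties in step 2 are resolved in favor of a new set whenever possible. Our results hold for every way of resolving ties.

Let $\operatorname{Proj}_K$ keep $K$ entries of largest magnitude and replace the others by zero.

> **Algorithm 2 (iHT).** Start with $\mathbf E^0=0$ and iterate
> $$\mathbf E^{k+1}=\operatorname{Proj}_K\big((\mathbf I_N-\mathbf H)\mathbf Y+\mathbf H\mathbf E^k\big).$$

### 2.3 Consistency of iLTS and iHT

Both procedures select the largest entries of a perturbation of $\mathbf E^*$. The following lemma, which is Foucart's support comparison [3], bounds what such a selection misses.

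**Lemma 1.** *Let $\mathbf u\in\mathbb R^N$, and let $D$ index $K$ entries of $\mathbf r=\mathbf E^*+\mathbf u$ of largest magnitude. Then*

$$
\|\mathbf E^*_{D^c}\|\le\|\mathbf u_{S\setminus D}\|+\|\mathbf u_{D\setminus S}\|\le\sqrt2\,\|\mathbf u_{S\cup D}\|.
$$

*Proof.* We have $|S\setminus D|\le|D\setminus S|$, and every entry of $\mathbf r$ on the first set is at most every entry on the second in magnitude. Hence $\|\mathbf r_{S\setminus D}\|\le\|\mathbf r_{D\setminus S}\|=\|\mathbf u_{D\setminus S}\|$. The first inequality follows from $\|\mathbf E^*_{D^c}\|=\|(\mathbf r-\mathbf u)_{S\setminus D}\|$. The second follows from $x+y\le\sqrt{2(x^2+y^2)}$, since the two sets are disjoint. ∎

The constants of [10] are

$$
\begin{aligned}
\varphi&=\max_{|J'|\le2K,\ |J|\ge N-K}\|\mathbf X_{J'}(\mathbf X_J^T\mathbf X_J)^\dagger\mathbf X_{J'}^T\|,\\
\mu&=\max_{|J|\ge N-K}\|\mathbf X_{J^c}(\mathbf X_J^T\mathbf X_J)^\dagger\mathbf X_J^T\|,\\
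\eta&=\max_{|J|\ge N-K}\big\|\mathbf X_{J^c}\big(\mathbf I_n-(\mathbf X_J^T\mathbf X_J)^\dagger\mathbf X_J^T\mathbf X_J\big)\big\|,\\
\epsilon&=\sqrt2\cdot\frac{(2+\mu)\|\mathbf N^*\|+\eta\|\mathbf s^*\|}{E^*_{\min}}.
\end{aligned}
$$

**Theorem 1 (Sparsistency of iLTS).** *Under model (1) with $K\ge K^*$, suppose that*

$$
\rho:=\sqrt2\,\varphi+\epsilon<1. \tag{2}
$$

*Then $\|\mathbf E^*_{J_{k+1}}\|\le\rho\,\|\mathbf E^*_{J_k}\|$ at every step of Algorithm 1, and the output satisfies $\hat J\subseteq S^c$. If $K=K^*$, then $\hat J=S^c$.*

**Remark 1.** Theorem 3 of [10] asserts these two conclusions about $\hat J$ when $\varphi<\sqrt2-1-\epsilon$. That hypothesis gives

$$
\rho\le\sqrt2(\varphi+\epsilon)<2-\sqrt2<1,
$$

so Theorem 1 contains it. In addition, $J_k$ is free of outliers as soon as $\rho^k\|\mathbf E^*\|<E^*_{\min}$.

**Theorem 2 (Sparsistency of iHT).** *Under model (1) with $K\ge K^*$, let*

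$$
\theta=\max_{|J|\le3K}\|\mathbf X_J(\mathbf X^T\mathbf X)^\dagger\mathbf X_J^T\|.
$$

*If $c\ge\sqrt3$ and $c\theta<1$, then Algorithm 2 satisfies*

$$
\|\mathbf E^k-\mathbf E^*\|\le(c\theta)^k\|\mathbf E^0-\mathbf E^*\|+\frac{c\,\|\mathbf N^*\|}{1-c\theta}. \tag{3}
$$

*If also $\theta<1/c-\|\mathbf N^*\|/E^*_{\min}$, then $\operatorname{supp}(\mathbf E^k)\supseteq S$ for all large $k$, with equality when $K=K^*$.*

**Remark 2.** The case $c=2$ is Theorem 1 of [10], whose original proof is already short. The constant $\sqrt3$ is the one Foucart [3] obtained in compressed sensing. We include the result to show that Lemma 1 covers both procedures.

### 2.4 The Best Constant for iLTS

A somewhat longer argument enlarges the admissible range of $\varphi$. It is not needed for Theorem 1.

**Theorem 3.** *The conclusions of Theorem 1 remain true if (2) is replaced by*

$$
\rho:=\sqrt\varphi+\big(2\sqrt\varphi+\sqrt2\big)\frac{\|\mathbf N^*\|}{E^*_{\min}}<1. \tag{4}
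$$

*In particular, $\varphi<1$ suffices when $\mathbf N^*=0$.*

**Remark 3.** The proof shows that $\varphi<1$ forces $\eta=0$. Thus the vanishing of $\eta$, described in [10] as typical, is automatic under the hypothesis made there.

## 3 EXAMPLE AND DISCUSSION

### 3.1 Two Items

The constant $1$ in Theorem 3 cannot be increased. Our example is one-dimensional, as is the failure example for Torrent in [9, Proposition 3].

Let $K\ge3$ and $N=3K-3$, and let every row of $\mathbf X$ be $(1,-1)$. The fitted value is then the mean of the retained observations. Every entry of $\mathbf X_{J'}(\mathbf X_J^T\mathbf X_J)^\dagger\mathbf X_{J'}^T$ equals $1/|J|$, so

$$
\varphi=\frac{2K}{2K-3}.
$$

Take $\mathbf s^*=0$ and $\mathbf N^*=0$. Let $\mathbf Y=\mathbf E^*$ consist of $2K-3$ zeros, $K-1$ ones and one entry equal to $N$, so that $K^*=K$.

Whenever the fitted value lies in $(1/2,4/3]$, the entry $N$ has the largest absolute residual, followed by the zeros and then the ones. Trimming therefore retains $K-2$ zeros and all $K-1$ ones. Their mean $(K-1)/(2K-3)$ lies in the same interval. The initial mean is $4/3$, so every iterate retains at least $K-1$ outliers, although $\varphi\to1$ as $K\to\infty$.

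### 3.2 Discussion

The proofs in [2] and [10] start by comparing the residual on all retained samples with the residual on all clean samples. In [2], expanding the squares leads to a quadratic inequality and the constant $1+\sqrt2$. In [10], the comparison gives an upper bound on a difference $A-B$ of two norms. A matrix inequality is then squared and restricted to a submatrix to bound $A^2-B^2$ from below, which produces the constant $\sqrt2-1$. A contradiction is finally obtained by estimating $A+B$.

Lemma 1 compares only the retained outliers with the discarded clean samples. This leaves a linear estimate on at most $2K$ rows, whose three terms are bounded directly by the definitions of $\varphi$, $\mu$ and $\eta$. The noise is then absorbed into the contraction factor, because a nonzero part of $\mathbf E^*$ has norm at least $E^*_{\min}$. A quantity that contracts can repeat a value only at zero, so the stopping rule finishes the proof. Neither descent of the trimmed objective nor optimality of the output [10, Theorem 2] is used. Nor do we need to know whether the output solves the global trimmed problem, which is computationally hard in general [5].

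## 4 CONCLUSIONS

The sparsistency of iLTS follows from one comparison of supports and one expansion of the residual. This gives the theorem of Xu et al. under a weaker hypothesis and with a rate, and the same comparison handles iHT. Without noise, the best constant in the condition on $\varphi$ is $1$.

## REFERENCES

[1] K. Bhatia, P. Jain, P. Kamalaruban, and P. Kar. Consistent robust regression. In *Advances in Neural Information Processing Systems*, pages 2110–2119, 2017.

[2] K. Bhatia, P. Jain, and P. Kar. Robust regression via hard thresholding. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1506.02428.

[3] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6):2543–2563, 2011.

[4] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[5] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. On the least trimmed squares estimator. *Algorithmica*, 69:148–183, 2014.

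[6] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

[7] P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 12:29–45, 2006.

[8] Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. In *International Conference on Machine Learning*, 2019. arXiv:1810.11874.

[9] A. S. Suggala, K. Bhatia, P. Ravikumar, and P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. In *Conference on Learning Theory*, 2019. arXiv:1903.08192.

[10] Q. Xu, M. Yan, C. Huang, J. Xiong, Q. Huang, and Y. Yao. Exploring outliers in crowdsourced ranking for QoE. In *ACM Multimedia*, 2017. arXiv:1707.07539.

## A PROOFS

### Proof of Theorem 1

Put $a_k=\|\mathbf E^*_{J_k}\|$. Fix a step $k$ and write

$$
J=J_k,\qquad \mathbf M=(\mathbf X_J^T\mathbf X_J)^\dagger,\qquad D=J_{k+1}^c,\qquad T=S\cup D,
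$$

so that $|J|\ge N-K$ and $|T|\le2K$. Substituting (1) into $\mathbf s^k=\mathbf M\mathbf X_J^T\mathbf Y_J$ gives $\mathbf Y-\mathbf X\mathbf s^k=\mathbf E^*+\mathbf u$, where

$$
\mathbf u=-\mathbf X\mathbf M\mathbf X_J^T\mathbf E^*_J
+\big(\mathbf N^*-\mathbf X\mathbf M\mathbf X_J^T\mathbf N^*_J\big)
+\mathbf X\big(\mathbf I_n-\mathbf M\mathbf X_J^T\mathbf X_J\big)\mathbf s^*.
$$

We bound the three terms on $T$.

- The first is $-\mathbf X_T\mathbf M\mathbf X_{J\cap S}^T\mathbf E^*_{J\cap S}$. Since $J\cap S\subseteq T$, its matrix is a submatrix of $\mathbf X_T\mathbf M\mathbf X_T^T$. This term has norm at most $\varphi a_k$.
- The rows of $\mathbf X\mathbf M\mathbf X_J^T$ in $J$ form the projection $\boldsymbol\Pi_J$, and the other rows form a matrix of norm at most $\mu$. So the second term has norm at most $(2+\mu)\|\mathbf N^*\|$.
- The third vanishes on $J$, because $\boldsymbol\Pi_J\mathbf X_J=\mathbf X_J$. Its norm is therefore at most $\eta\|\mathbf s^*\|$.

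Lemma 1 and the definition of $\epsilon$ now give

$$
a_{k+1}\le\sqrt2\,\|\mathbf u_T\|\le\sqrt2\,\varphi\,a_k+\epsilon E^*_{\min}\le\rho\max\{a_k,E^*_{\min}\}. \tag{5}
$$

Every $a_j$ is either $0$ or at least $E^*_{\min}$. If $a_k>0$, then (5) says $a_{k+1}\le\rho a_k$. If $a_k=0$, it gives $a_{k+1}<E^*_{\min}$, so $a_{k+1}=0$. Thus $a_{k+1}\le\rho a_k$ at every step.

At the final step, $J_{k+1}=J_l$ for some $l\le k$, and hence

$$
a_k\le a_l=a_{k+1}\le\rho a_k.
$$

So $a_k=0$, which means $\hat J\subseteq S^c$. If $K=K^*$, then $|\hat J|\ge N-K=|S^c|$ gives equality. ∎

### Proof of Theorem 2

Since $(\mathbf I_N-\mathbf H)\mathbf X=0$, the update is $\mathbf E^{k+1}=\operatorname{Proj}_K(\mathbf E^*+\mathbf u)$ with

$$
\mathbf u=\mathbf H(\mathbf E^k-\mathbf E^*)+(\mathbf I_N-\mathbf H)\mathbf N^*.
$$

Let $D$ be the set of $K$ selected indices, and put $T=S\cup D$. The vector $\mathbf E^{k+1}-\mathbf E^*$ equals $\mathbf u$ on $D$ and $-\mathbf E^*$ elsewhere. By Lemma 1,

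$$
\|\mathbf E^{k+1}-\mathbf E^*\|^2=\|\mathbf u_D\|^2+\|\mathbf E^*_{D^c}\|^2\le3\|\mathbf u_T\|^2.
$$

The set $T\cup\operatorname{supp}(\mathbf E^k)$ has at most $3K$ elements and contains the support of $\mathbf E^k-\mathbf E^*$. Together with $\|\mathbf I_N-\mathbf H\|\le1$, this gives

$$
\|\mathbf E^{k+1}-\mathbf E^*\|\le c\|\mathbf u_T\|\le c\theta\|\mathbf E^k-\mathbf E^*\|+c\|\mathbf N^*\|,
$$

and (3) follows by induction. Under the additional hypothesis, the right side of (3) is eventually below $E^*_{\min}$, so $\mathbf E^k$ is nonzero throughout $S$. When $K=K^*$, it can have no other nonzero entry. ∎

### Proof of Theorem 3

Condition (4) gives $\varphi<1$. We first show that $\ker\mathbf X_J=\ker\mathbf X$ whenever $|J|\ge N-K$. Otherwise, delete the rows in $J^c$ one at a time. At some stage, deleting a row $i$ from a set $I\supseteq J$ enlarges the kernel. The coordinate vector of $i$ then lies in the range of $\mathbf X_I$, so the corresponding diagonal entry of $\boldsymbol\Pi_I$ is $1$. This entry is at most $\varphi$, a contradiction.

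Write $\mathbf M=(\mathbf X_J^T\mathbf X_J)^\dagger$. The matrix $\mathbf I_n-\mathbf M\mathbf X_J^T\mathbf X_J$ maps into $\ker\mathbf X_J$, so $\mathbf X=\mathbf X\mathbf M\mathbf X_J^T\mathbf X_J$ and $\eta=0$. For $|T|\le2K$, the matrix $\mathbf A=\mathbf X_T\mathbf M\mathbf X_J^T$ satisfies $\mathbf X_T=\mathbf A\mathbf X_J$ and $\mathbf A\mathbf A^T=\mathbf X_T\mathbf M\mathbf X_T^T$. Hence every $\mathbf v$ in the range of $\mathbf X$ obeys

$$
\|\mathbf v_T\|^2\le\varphi\|\mathbf v_J\|^2\qquad(|T|\le2K,\ |J|\ge N-K). \tag{6}
$$

Now fix a step $k$, and put $\mathbf v=\mathbf X(\mathbf s^k-\mathbf s^*)$ and $a_k=\|\mathbf E^*_{J_k}\|$. Order the entries of $\mathbf v$ by decreasing magnitude. Let $P$ index the first $K$, let $Q$ index the next $\min\{K,N-K\}$, and let $R$ index the rest. Applying (6) with $T=P\cup Q$ and $J=Q\cup R$, and using $\varphi<1$, gives $\|\mathbf v_P\|^2\le\varphi\|\mathbf v_R\|^2$. The set $C=J_k\setminus S$ has at least $|R|$ elements, so

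$$
\|\mathbf v_P\|\le\sqrt\varphi\,\|\mathbf v_C\|. \tag{7}
$$

Next, $\mathbf v_{J_k}=\boldsymbol\Pi_{J_k}\mathbf z$ with $\mathbf z=(\mathbf E^*+\mathbf N^*)_{J_k}$. The reflection $2\boldsymbol\Pi_{J_k}-\mathbf I$ preserves norms, so $\|2\mathbf v_{J_k}-\mathbf z\|=\|\mathbf z\|$. Restricting to $C$, where $\mathbf z$ agrees with $\mathbf N^*$, yields

$$
2\|\mathbf v_C\|\le\|\mathbf z\|+\|\mathbf N^*_C\|\le a_k+2\|\mathbf N^*\|. \tag{8}
$$

Finally, apply the first inequality of Lemma 1 with $\mathbf u=\mathbf N^*-\mathbf v$ and $D=J_{k+1}^c$. The sets $S\setminus D$ and $D\setminus S$ are disjoint and have at most $K$ elements each. By (7) and (8),

$$
\begin{aligned}
a_{k+1}&\le2\|\mathbf v_P\|+\sqrt2\,\|\mathbf N^*\|\\
&\le\sqrt\varphi\,a_k+\big(2\sqrt\varphi+\sqrt2\big)\|\mathbf N^*\|
\le\rho\max\{a_k,E^*_{\min}\}.
\end{aligned}
$$

This is the final bound in (5), with $\rho$ given by (4). The last two paragraphs of the proof of Theorem 1 apply unchanged. ∎
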